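# A Reference Governor with Exact Steady-State Margin for Contracting Nonlinear Systems with Disturbance Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note treats continuous-time nonlinear systems with a bounded additive disturbance and polyhedral constraints. On the constraint set, the Jacobians are assumed bounded and the state Jacobian has a uniformly negative logarithmic norm. The *clearance* of a reference is the worst-case constraint slack of the disturbed nonlinear system in steady operation. We give a reference governor based on quadratic programming that, from a safe initial condition, enforces the constraints and reaches in finite time every constant command connected to the initial reference through references of positive clearance. No governor can settle safely, for all disturbances, at a command of negative clearance. This removes the conservative margin and two hypotheses from the convergence theorem of Li, Kolmanovsky and Girard. We also bound the settling time when the model is evaluated once per sample and other arithmetic is not counted. For deterministic sampled governors with this access to the model, a worst-case lower bound of the same order holds for every slowly varying clearance profile on a sufficiently long interval.

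**Index Terms.** Reference governors; nonlinear systems; bounded disturbances; quadratic programming; settling time.

## I. Introduction

A reference governor (RG) sits between a command source and a stabilized system, and delays or alters commands that could cause a constraint violation. A survey is given in [1].

We study the system and constraints

$$\dot x(t)=f(x(t),v(t))+w(t),\tag{1}$$

$$x(t)\in X,\qquad v(t)\in V,\qquad t\ge0,\tag{2}$$

with state $x\in\mathbb R^n$, reference $v\in\mathbb R^{n_v}$ and unmeasured disturbance $w$. States carry an arbitrary norm $\|\cdot\|$, with logarithmic norm $\mu$. References carry the maximum norm $|\cdot|$, and matrix norms are induced. The following assumptions hold throughout.

*(A1)* The function $f$ is $C^1$, and solutions exist on $[0,\infty)$.

*(A2)* The signal $w$ is measurable, with values in a known compact set $W\ni0$. Put $w_{\max}=\max_{w\in W}\|w\|$.

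*(A3)* The sets $X=\{x: Mx\le m\}$ and $V$ are closed polyhedra. Each row $M_i$ is scaled to have dual norm one.

Let $V_X$ be the set of $v\in V$ for which $f(\cdot,v)$ has a zero in $X$. The next assumption makes this zero unique. We denote it by $\bar x(v)$, regard it as known, and put $A_v=f_x(\bar x(v),v)$ and $B_v=f_v(\bar x(v),v)$.

*(A4)* There are known $c,b>0$ and $\eta_x,\eta_v\ge0$ such that, for $x\in X$, $v'\in V$ and $v\in V_X$,

$$\begin{aligned}\mu(f_x(x,v'))&\le-c, & \|f_v(x,v')\|&\le b,\\ \|f_x(x,v)-A_v\|&\le\eta_x, & \|f_v(x,v')-B_v\|&\le\eta_v.\end{aligned}\tag{3}$$

*(A5)* There are known $L\ge0$, $\alpha\in[0,1]$ and a seminorm $\langle\cdot\rangle\le\|\cdot\|$, with kernel of codimension $\nu\ge1$, such that for $x,z\in X$ and $v\in V_X$,

$$\|f(x,v)-f(z,v)-f_x(z,v)(x-z)\|\le L\langle x-z\rangle^{1+\alpha}.\tag{4}$$

Assumption (A5) is no restriction, since (A4) implies it with $\alpha=0$, $L=2\eta_x$ and $\nu=n$. It records extra structure when that is available: $\alpha=1$ for a Lipschitz Jacobian, and $\nu$ is the number of states that enter nonlinearly. We write

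$$\ell=\frac bc,\qquad R=\frac{w_{\max}}c,\qquad \omega=\frac{LR^{1+\alpha}}c,\qquad \kappa=\frac{\nu}{1+\alpha}.\tag{5}$$

Given a command $r$, an ideal RG solves the following problem.

($\mathcal P1$) At each sample, minimize $\|v-r\|_S^2=(v-r)^\top S(v-r)$ over those $v\in V$ which, if held forever, keep the state in $X$ for every disturbance.

Here $S\succ0$ is scaled so that $|\cdot|\le\|\cdot\|_S$.

Earlier nonlinear designs replace ($\mathcal P1$) by simulation or by sublevel-set conditions [3]–[5]. The closest work is that of Li, Kolmanovsky and Girard [2], whose standing assumptions imply (A1)–(A5). They replace ($\mathcal P1$) by a quadratic program (QP). They prove finite-time convergence when the initial and commanded steady states have slack at least

$$\varepsilon>2\sup_v\big(\Gamma_w(v)+\Lambda_w(v)\big)w_{\max},\qquad \Lambda_w(v)=\frac1{|\mu(A_v)|},\quad \Gamma_w(v)=\frac{\eta_x\Lambda_w(v)}c.\tag{6}$$

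In $\Gamma_w(v)$, the constants $c$ and $\eta_x$ need only be valid for that one $v$. Their proof has two further hypotheses: the steady-state map is affine, and all solutions approach the ball of radius $\Lambda_ww_{\max}$ about the steady state. It gives no bound on the settling time.

Later convergence results cover inexact optimization over a given safe set [6], disturbance cancellation [7], and nonconvex constraints handled by paths or waypoints [8], [9]. We know of none that attains the exact disturbance margin of (1) with a QP, or that determines the time needed to do so.

This note proves the following.

1. From a safe initial condition, the RG enforces (2) and reaches every constant command in the same connected component of positive clearance as $v(0)$. Neither (6) nor the two further hypotheses are needed (Proposition 7 and Corollary 3). Negative clearance rules out safe settling (Proposition 8).
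2. One linearization per update suffices wherever the clearance exceeds $3\omega$, and also throughout the setting of [2]. For $\alpha=1$ we have $\omega=Lw_{\max}^2/c^3$, whereas the excess margin in (6) is of first order in $w_{\max}$.
3. An *evaluation* returns $f,f_x,f_v$ at one point. With one evaluation per sample and other arithmetic uncounted, travel along a segment with clearance $d$ takes time of order at most $\int(1+(\omega/d)^\kappa)\,ds/d$, plus endpoint terms. This order is optimal in the worst case over systems with $n=\nu+3$, for slowly varying $d$ and deterministic governors with sampling period $1/c$ (Proposition 9).

Several ingredients are borrowed. The error equation and the form of the QP follow [2]. Bounding the transient from past reference changes is the idea of the feed-forward command governor for linear systems [10]. Our clearance estimates use support functions of linear invariant sets [11], linearization remainders [12], [13], piecewise affine models [14], and finite abstractions of contracting systems [15]. The lower bound adapts the hidden-bump argument of [16] to a closed loop. Sampling lower bounds for reachability, without a governor, appear in [17], [18].

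## II. Preliminaries

### A. Logarithmic norm

The logarithmic norm $\mu(F)=\lim_{h\downarrow0}(\|I+hF\|-1)/h$ is sublinear and satisfies $|\mu(F)|\le\|F\|$. We use the following standard estimate [19]. If $\dot\theta=F(t)\theta+\gamma(t)$, with $F$ continuous, $\mu(F(t))\le-c$ and $\|\gamma(t)\|\le\bar\gamma$, then

$$\|\theta(t)\|\le e^{-ct}\|\theta(0)\|+(1-e^{-ct})\bar\gamma/c.\tag{7}$$

**Proposition 1.** (i) Let $x,y$ be solutions with the same disturbance and constant references $v',v\in V$. As long as both stay in $X$,

$$\|x(t)-y(t)\|\le e^{-ct}\|x(0)-y(0)\|+(1-e^{-ct})\ell|v'-v|.\tag{8}$$

(ii) If a solution with constant $v\in V$ and $w=0$ stays in $X$, then $v\in V_X$ and the solution converges to $\bar x(v)$.

*Proof.* Averaging the Jacobians along segments gives

$$f(x,v')-f(y,v)=\bar A(x-y)+\bar B(v'-v),\tag{9}$$

where $\bar A=\int_0^1f_x(y+s(x-y),v)\,ds$ and $\bar B=\int_0^1f_v(x,v+s(v'-v))\,ds$. By convexity, $\bar A$ and $\bar B$ inherit the bounds (3). Thus (7) gives (i), and with it uniqueness of the steady state in $X$.

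For (ii), apply (7) to $\ddot x=f_x\dot x$. The velocity decays exponentially, so the solution converges to a zero of $f(\cdot,v)$ in $X$. ∎

### B. Clearance of a reference

For $v\in V_X$, let $\mathcal R(v)$ be the closure of the set of states reachable from $\bar x(v)$ with $v$ held constant. Define

$$d_i(v)=\inf_{x\in\mathcal R(v)}(m_i-M_ix),\qquad d(v)=\min_id_i(v).\tag{10}$$

Put $d=-\infty$ on $V\setminus V_X$. We call $d(v)$ the *clearance* of $v$, and write $V_+=\{v\in V:d(v)>0\}$. A pair $(x_0,v)$ is *safe* if $v\in V$ and all solutions from $x_0$ under the constant reference $v$ stay in $X$.

**Proposition 2.** Let $v,v'\in V$.

(i) If $d(v)\ge0$, then $\mathcal R(v)$ is invariant under $v$ for all disturbances, and lies in $D_v=\{x\in X:\|x-\bar x(v)\|\le R\}$.

(ii) If $d(v),d(v')\ge0$, the Hausdorff distance between $\mathcal R(v)$ and $\mathcal R(v')$ is at most $\ell|v-v'|$. Hence $|d(v)-d(v')|\le\ell|v-v'|$.

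(iii) If all solutions from some $x_0$ under $v$ keep every slack $m_i-M_ix$ at least $\gamma\ge0$, then $d(v)\ge\gamma$.

(iv) If $\ell|v-v'|<d(v)$, then $v'\in V_+$. In particular, $V_+$ is relatively open in $V$.

*Proof.* (i) Invariance follows by concatenating disturbances and using continuous dependence on the initial state. For the radius, apply (7) to $x-\bar x(v)$.

(ii) Applying (8) to the two equilibria gives $\|\bar x(v)-\bar x(v')\|\le\ell|v-v'|$. By (8) again, disturbed solutions from these equilibria stay within the same distance.

(iii) The undisturbed solution tends to $\bar x(v)$. Switch on any given disturbance at later and later times. By continuous dependence, the solution from $\bar x(v)$ under that disturbance has all slacks at least $\gamma$.

(iv) Start at $\bar x(v)$ and apply $v'$. While the solution is in $X$, (8) keeps its slacks at least $d(v)-\ell|v-v'|>0$. It therefore never reaches the boundary of $X$, and (iii) applies. ∎

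We refer to the reasoning in (iv) as the *first-exit argument*.

## III. Error Bounds Based on Logarithmic Norms

Fix $v\in V_X$. At levels $j=0,1,\dots$ we compute numbers $\underline d_i$ satisfying

$$\underline d_i\le d_i(v)\le\underline d_i+\epsilon_j,\tag{11}$$

and we write $\underline d=\min_i\underline d_i$.

Level 0 uses only the linearization at $\bar x(v)$. Put $\omega_0=\min\{\omega,\Gamma_w(v)w_{\max}\}$ and $\epsilon_0=2\omega_0$, and set

$$\underline d_i=m_i-M_i\bar x(v)-\int_0^\infty\max_{w\in W}M_ie^{A_vt}w\,dt-\omega_0.\tag{12}$$

**Proposition 3.** If $d(v)\ge0$, or if (12) gives $\underline d>0$, then (11) holds at level 0.

*Proof.* Let $x$ start at $\bar x(v)$. Let $\dot\xi=A_v\xi+w$ with $\xi(0)=0$, and put $\theta=x-\bar x(v)-\xi$. While $x\in X$, (7) gives $\|x-\bar x(v)\|\le R$ and $\|\xi\|\le\Lambda_ww_{\max}$. With $\bar A$ averaged between $\bar x(v)$ and $x$,

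$$\dot\theta=A_v\theta+\big[f(x,v)-A_v(x-\bar x(v))\big]=\bar A\theta+(\bar A-A_v)\xi.$$

The first form and (4) give $\|\theta\|\le\omega$. The second, which is the one used in [2], gives $\|\theta\|\le\Gamma_ww_{\max}$.

Since $0\in W$, the integral in (12) is the supremum of $M_i\xi(t)$ over all times and disturbances. Thus (11) holds provided $x$ stays in $X$. It does so by definition if $d(v)\ge0$, and by the first-exit argument if $\underline d>0$. ∎

If $\omega=0$, level 0 is exact and no other level is used. Otherwise, for $j\ge1$, put $\epsilon_j=2\omega\,2^{-(1+\alpha)j}$ and

$$\rho=2^{-j}R/8,\quad \beta=L\rho^{1+\alpha},\quad K=\|A_v\|+\eta_x,\quad h=\min\Big\{\frac c{3K^2},\frac\beta{K^2R}\Big\}.$$

Note that $K\ge c$. We suppress the argument $v$ of $f$.

Choose a finite set $G\subset D_v$ that contains $\bar x(v)$ and comes within $h\beta$ of every point of $D_v$. Choose a maximal subset $Z\subset G$ whose points are more than $\rho$ apart in $\langle\cdot\rangle$. Comparing volumes in the quotient by the kernel of the seminorm gives

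$$\#Z\le(1+2R/\rho)^\nu\le(17\cdot2^j)^\nu.$$

Evaluate the model only on $Z$. For $\xi\in G$, take $z\in Z$ with $\langle\xi-z\rangle\le\rho$ and set $\hat f(\xi)=f(z)+f_x(z)(\xi-z)$. Then $\|\hat f-f\|\le\beta$ on $G$. Draw an edge from $\xi$ to $\xi'\in G$ when

$$\|\xi'-\xi-h\hat f(\xi)-h\bar w\|\le4h\beta\quad\text{for some }\bar w\in\operatorname{co}W.\tag{13}$$

Let $\hat{\mathcal R}$ be the set of nodes reachable from $\bar x(v)$, and set

$$\underline d_i=\min_{\xi\in\hat{\mathcal R}}(m_i-M_i\xi)-3\beta/c.$$

**Proposition 4.** If $d(v)\ge0$, then (11) holds at every level $j\ge1$.

*Proof.* Every averaged Jacobian satisfies $\|\bar A\|\le K$, and $hK\le1/3$. Hence

$$\|I+h\bar A\|\le\|e^{h\bar A}\|+h^2K^2\le1-ch+\tfrac32h^2K^2\le1-ch/2.$$

So the map $E(x)=x+hf(x)$ has Lipschitz constant at most $1-ch/2$ on $X$.

Solutions from $\bar x(v)$ stay in $D_v$ and have speed at most $KR+w_{\max}\le2KR$. If $\bar w\in\operatorname{co}W$ is the mean of $w$ on $[t,t+h]$, it follows that

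$$\|x(t+h)-E(x(t))-h\bar w\|\le K^2Rh^2\le h\beta.\tag{14}$$

Round such a solution to nearest nodes at times $0,h,2h,\dots$. Consecutive nodes satisfy (13), because the two roundings, the model error and (14) each contribute at most $h\beta$. Every point of $\mathcal R(v)$ is therefore within $2KRh+h\beta\le3\beta/c$ of $\hat{\mathcal R}$.

Conversely, take a path $\xi_0=\bar x(v),\xi_1,\dots$ in the graph. Realize each $\bar w$ in (13) as the mean of a piecewise constant $W$-valued signal. For the resulting solution, the errors $\Delta_l=\|\xi_l-x(lh)\|$ satisfy

$$\Delta_0=0,\qquad \Delta_{l+1}\le(1-ch/2)\Delta_l+6h\beta.$$

So every point of $\hat{\mathcal R}$ is within $12\beta/c$ of $\mathcal R(v)$.

The two inclusions give $0\le d_i(v)-\underline d_i\le15\beta/c\le\epsilon_j$. ∎

Run the levels in order until $\underline d>\epsilon_j/2$. The numbers $\underline d_i$ so obtained form the *certificate* of $v$. Define

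$$N(a)=\begin{cases}1,&a>4\omega,\\ 2(5000\,\omega/a)^\kappa,&0<a\le4\omega.\end{cases}\tag{15}$$

**Corollary 1.** Every $v\in V_+$ has a certificate, and it satisfies $d(v)/3\le\underline d\le d(v)$. It takes one evaluation if $d(v)>3\omega$. In all cases it takes at most $N(a)$ evaluations, for any $0<a\le\frac43d(v)$.

*Proof.* By (11), success implies $d(v)\le3\underline d$, and failure at level $j$ implies $d(v)\le\frac32\epsilon_j\le3\omega\,2^{-(1+\alpha)j}$. So some level succeeds.

If the first successful level is $J\ge1$, then $d(v)\le3\omega$ and $2^J\le2(3\omega/d(v))^{1/(1+\alpha)}$. The number of evaluations is then at most

$$1+\sum_{j=1}^J(17\cdot2^j)^\nu\le2(17\cdot2^J)^\nu\le2\big(3\cdot34^2\,\omega/d(v)\big)^\kappa\le N(a).\qquad∎$$

Level 0 requires one scalar quadrature per constraint. The arithmetic at higher levels is polynomial in $1/d(v)$ for fixed $n$, but exponential in $n$. The function $N$ counts evaluations only.

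## IV. Reference Governor for Nonlinear Systems

To assess a change of reference from $v$ to $v+u$, we compare the state with a solution inside $\mathcal R(v)$ driven by the same disturbance. The disturbance cancels from the difference, so it is accounted for only once, in the clearance.

Choose any integer $H\ge1$ and prediction times $\tau_l=c^{-1}\ln(H/l)$, $l=1,\dots,H$. Put

$$\Psi(t)=\int_0^te^{A_v\tau}B_v\,d\tau,\qquad \Gamma=\frac{\eta_x\ell+\eta_v}c+\frac\ell H,\qquad \Lambda=\ell+\Gamma.$$

**Proposition 5.** Let $v\in V_+$ have certificate $(\underline d_i)$, and let $\operatorname{dist}(x_0,\mathcal R(v))\le\sigma$. Suppose that $v+u\in V$ and

$$|u|\le\zeta,\qquad M_i\Psi(\tau_l)u+\Gamma\zeta+\sigma\le\underline d_i-\underline d/2\quad\text{for all }i,l.\tag{16}$$

Then $(x_0,v+u)$ is safe, and

$$d(v+u)\ge\underline d/2,\qquad \operatorname{dist}(x_0,\mathcal R(v+u))\le\sigma+\ell|u|\le H\underline d/2.\tag{17}$$

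*Proof.* In (16), take $l=H$, so that $\Psi(\tau_l)=0$, and a row with $\underline d_i=\underline d$. This gives $\Gamma\zeta+\sigma\le\underline d/2$. Hence $x_0$ is interior to $X$. Since $\Gamma\ge\ell/H$, the last inequality in (17) also follows.

Let $x$ start at $x_0$ under $v+u$. Let $y$ start at a nearest point of $\mathcal R(v)$, under $v$ and the same disturbance. While $x\in X$, (9) shows that $\theta=x-y-\Psi(t)u$ satisfies

$$\dot\theta=\bar A\theta+(\bar A-A_v)\Psi(t)u+(\bar B-B_v)u.$$

Since $\|\Psi(t)\|\le\ell$, (7) gives $\|\theta\|\le\sigma+(\eta_x\ell+\eta_v)\zeta/c$.

Also $\|\Psi(t)-\Psi(\tau_l)\|\le\ell\,|e^{-ct}-l/H|$, and for every $t$ this is at most $\ell/H$ for some $l$. Since $y(t)\in\mathcal R(v)$, for that $l$ we obtain

$$M_ix(t)\le m_i-d_i(v)+M_i\Psi(\tau_l)u+\Gamma\zeta+\sigma\le m_i-\underline d/2.$$

By the first-exit argument, this holds for all $t\ge0$. Proposition 2(iii) and (ii) give the rest of (17). ∎

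## V. QP Implementation and Theoretical Properties

### A. QP implementation

The reference is constant between sample times $0=t_0<t_1<\cdots$, where $t_k\to\infty$. The RG stores the current reference $v$ and a scalar $\sigma$, initialized at $\sigma_0=\|x(0)-\bar x(v(0))\|$. It uses a search polyhedron $\mathcal C\subseteq V$ that contains $v$, for example the segment from $v(0)$ to the command.

($\mathcal P2$) At each $t_k$, $k\ge1$, perform these steps.

1. Replace $\sigma$ by $\min\{e^{-c(t_k-t_{k-1})}\sigma,\ \|x(t_k)-\bar x(v)\|\}$.
2. If $v$ has no certificate yet, make the next evaluation needed for it. If this completes a level, test that level.
3. If $v$ has a certificate and $\sigma\le\underline d/4$, solve
$$\min_{u,\zeta}\ \|v+u-r(t_k)\|_S^2\quad\text{subject to (16) and }v+u\in\mathcal C.\tag{18}$$
Then replace $\sigma$ by $\sigma+\ell|u|$ and $v$ by $v+u$. Otherwise, keep $v$.

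Problem (18) is a convex QP in $n_v+1$ variables. Its size does not depend on the level of the certificate.

### B. Theoretical properties

**Proposition 6.** Let $(x(0),v(0))$ be safe. For every command signal and disturbance, (2) holds. Whenever (18) is posed, every $u$ with $v+u\in\mathcal C$ and $|u|\le d(v)/(12\Lambda)$ is feasible.

*Proof.* We show inductively that $(x(t_k),v)$ is safe and that $\operatorname{dist}(x(t_k),\mathcal R(v))\le\sigma$. Both statements hold initially, and safety implies $d(v)\ge0$ by Proposition 2(iii).

Holding $v$ preserves safety. Step 1 preserves the distance bound, by (8), the invariance of $\mathcal R(v)$, and $\bar x(v)\in\mathcal R(v)$. Step 3 preserves both statements by Proposition 5.

For feasibility, take $\zeta=|u|$. The left side of the second inequality in (16) is at most $\Lambda|u|+\sigma\le d(v)/12+\underline d/4\le\underline d/2$. The right side is at least $\underline d/2$. ∎

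The next proposition is the main convergence result.

**Proposition 7.** Let $(x(0),v(0))$ be safe, with $v(0)\in V_+$. Let the command $r$ be constant, and let $\mathcal C\subseteq V$ be a fixed polyhedron containing $v(0)$ and $r$.

(i) Suppose that $\mathcal C\subseteq V_+$. Then, for every disturbance, $v(t)=r$ from some finite time $t^*$ onward. Define

$$s_0=\|v(0)-r\|_S,\quad \psi(s)=\min\{d(v):v\in\mathcal C,\ \|v-r\|_S=s\},\quad \delta=\min_{[0,s_0]}\psi.$$

If all sampling intervals have length at most $T_s$, then

$$t^*\le T_0+\Theta(\delta)+13\Lambda\int_0^{s_0}\frac{\Theta(\psi(s))}{\psi(s)}\,ds,\tag{19}$$

where

$$\Theta(a)=T_sN(a)+\frac{\ln(12H)}c,\qquad T_0=\frac1c\ln\max\Big\{1,\frac{12\sigma_0}{d(v(0))}\Big\}.$$

(ii) Suppose that $\mathcal C$ is the segment from $v(0)$ to $r$ and that $\mathcal C\not\subseteq V_+$. Then $v(t)$ converges to the first point of the segment outside $V_+$.

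*Proof.* (i) The function $d$ is continuous and positive on $\mathcal C$. By compactness, $\psi$ is lower semicontinuous and $\delta>0$.

*Time between updates.* Suppose that $v$ has just been issued using a certificate with value $\underline d^{\,-}$. By (17) and Corollary 1, the certificate of $v$ has $\underline d\ge\underline d^{\,-}/6$, so $\sigma\le3H\underline d$. The condition $\sigma\le\underline d/4$ therefore holds at all samples after a further time $c^{-1}\ln(12H)$.

By Corollary 1, the next update occurs in finite time. With intervals at most $T_s$, the wait is at most

$$\Theta(a)\quad\text{for every }0<a\le\tfrac43d(v).\tag{20}$$

For $v(0)$, the same holds after adding $T_0$.

*Progress of an update.* Put $s=\|v-r\|_S$ and $\lambda=d(v)/(12\Lambda)$. By Proposition 6, a step toward $r$ of $S$-length $\min\{s,\lambda\}$ is feasible. The new distance to $r$ is therefore at most $\max\{s-\lambda,0\}$. Since $\lambda\ge\delta/(12\Lambda)$, the reference reaches $r$ after finitely many updates. From then on $u=0$ is optimal.

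*Summation.* Consider an update with $s>\lambda$, and let $s'\in[s-\lambda,s]$. Apply Proposition 2(ii) to the point of the segment $[v,r]$ at distance $s'$ from $r$. This gives

$$\psi(s')\le d(v)+\ell\lambda\le\tfrac{13}{12}d(v).$$

So (20) applies with $a=\psi(s')$, and $1/\lambda\le13\Lambda/\psi(s')$. Averaging over $s'$ bounds the wait before this update by

$$13\Lambda\int_{s-\lambda}^s\frac{\Theta(\psi(s'))}{\psi(s')}\,ds'.$$

These intervals do not overlap for different updates. At most one update has $0<s\le\lambda$, and its wait is at most $\Theta(\delta)$. Adding the waits proves (19).

(ii) The feasible steps form a convex set containing $0$. By (17), the whole segment covered by each step therefore lies in $V_+$. So the reference moves monotonically and never reaches the first point outside $V_+$.

As in (i), updates keep occurring, and each advances by at least $d(v)/(12\Lambda)$. Hence $d(v(t))\to0$. By continuity of $d$ on $V_+$, the limit of $v(t)$ is outside $V_+$, so it is that first point. ∎

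For example, suppose that $\psi(s)\ge\delta+\gamma\min\{s,s_0-s\}$ with $\gamma>0$. With the other data fixed, (19) is then $O(\ln(1/\delta)+(\omega/\delta)^\kappa)$ as $\delta\to0$. If the arithmetic of Section III is spread over several samples, the same proof applies with $N$ counting those samples.

**Corollary 2.** In the setting of [2], let the steady-state map be affine and let $\varepsilon$ satisfy (6). Put

$$\mathcal C=\{v\in V_X:\ m_i-M_i\bar x(v)\ge\varepsilon\text{ for all }i\}.$$

If $(x(0),v(0))$ is safe and $v(0),r\in\mathcal C$, then Proposition 7(i) applies, and (19) holds with $N\equiv1$.

*Proof.* The set $\mathcal C$ is a polyhedron. The integral in (12) is at most $\Lambda_ww_{\max}$. So on $\mathcal C$, level 0 gives $\underline d\ge\varepsilon-(\Lambda_w+\Gamma_w)w_{\max}>\omega_0$. Thus level 0 succeeds, and $\mathcal C\subseteq V_+$ by Proposition 3. ∎

**Corollary 3.** Let $(x(0),v(0))$ be safe, and let $r$ lie in the same connected component of $V_+$ as $v(0)$. A polygonal path from $v(0)$ to $r$ in $V_+$ can be found with finitely many evaluations. If its segments are used in turn as $\mathcal C$, with their endpoints as commands, the RG reaches $r$ in finite time for every disturbance.

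*Proof.* Take a countable dense set $Q\subset V$ containing $v(0)$ and $r$. Call $v(0)$ *linked*. Whenever $v$ is linked and has certificate value $\underline d$, call every point of $Q$ in $U_v=\{v'\in V:\ell|v'-v|<\underline d\}$ linked as well. By Proposition 2(iv), each $U_v$ is a convex subset of $V_+$. Every linked point thus has a certificate, and the linked points can be enumerated together with their paths from $v(0)$.

The union $U$ of these sets $U_v$ is open in $V_+$, and the linked points are dense in $U$. If linked points converge to a point of $V_+$, their radii $\underline d/\ell\ge d/(3\ell)$ stay bounded away from zero, so the limit is in $U$. Thus $U$ is also closed in $V_+$. It contains the component of $v(0)$, so $r$ is linked.

Now apply Proposition 7(i) to each segment, with the current $\sigma$ in place of $\sigma_0$. ∎

The remaining results show that neither the set of commands nor the order of (19) can be substantially improved.

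**Proposition 8.** Let $r\in V$ and $d(r)<0$. There is a disturbance signal under which the state leaves $X$, for every initial state and every reference signal that is eventually equal to $r$.

*Proof.* If $r\notin V_X$, take $w=0$ and use Proposition 1(ii).

Otherwise, some disturbance segment of finite length drives $\bar x(r)$ out of $X$. It does the same for all nearby initial states. Repeat this segment forever, separating the copies by intervals of lengths $1,2,3,\dots$ on which $w=0$.

Suppose that the state stays in $X$ and that $v=r$ eventually. By (7), $x-\bar x(r)$ is bounded, and its values at the ends of the separating intervals tend to zero. Some copy of the segment then drives the state out of $X$, a contradiction. ∎

For the time bound, fix $\nu\ge1$, $\alpha\in[0,1]$ and $\omega\in(0,1]$. Fix any $C^1$ profile $p:[0,D]\to(0,\infty)$ with $|p'|\le10^{-3}$ and $D\ge60p(0)$. Define

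$$\mathcal I(C)=\int_0^D\frac{1+(C\omega/p(s))^\kappa}{p(s)}\,ds.$$

**Proposition 9.** There is a finite family of systems satisfying (A1)–(A5) with these $\nu$ and $\alpha$, and with

$$n=\nu+3,\qquad c=w_{\max}=\eta_x=\eta_v=1,\qquad b=4,\qquad L=\omega.$$

The members share $X$, $W$, $V=[0,D]$ and $\bar x(\cdot)$, and all have $d(0)=p(0)$. One member, $f^0$, has $d=p$ on $V$. For $t_k=k$, $v(0)=0$, $x(0)=\bar x(0)$ and $r=D$, the following hold.

(i) Consider any deterministic causal governor that holds $v$ between samples. It may know the family and observe the state, but its only other information about the member comes from one evaluation at each $t_k$, $k\ge1$. If it enforces (2) for all members and disturbances, then on $f^0$ with $w=0$ it needs time at least $\mathcal I(1/2100)/430$ to issue $r$.

(ii) The governor ($\mathcal P2$), with $H=S=1$ and $\mathcal C=V$, enforces (2) for all members. It settles on $f^0$ by time $700\,\mathcal I(10^4)$.

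*Proof.* Extend $p$ to a $C^1$ function on $\mathbb R$. Let $x=(y,z,a,q)\in\mathbb R^\nu\times\mathbb R^3$, with $\|x\|=\|y\|_2+|z|+|a|+|q|$ and $\langle x\rangle=\|y\|_2$. Consider

$$\begin{aligned}\dot y&=-2y+w, & \dot z&=2(v-z),\\ \dot a&=2(p(v)-a), & \dot q&=-2q+v-z+g(y,v),\end{aligned}\tag{21}$$

with $\|w\|_2\le1$ and $X=\{|q|\le a\}$. The member $f^0$ has $g=0$. Its steady state is $(0,v,p(v),0)$ and its clearance is $p(v)$.

*The other members.* Put $\theta_0=0$, $p_j=p(\theta_j)$ and $\theta_{j+1}=\theta_j+60p_j$. Let $J\ge1$ be maximal with $\theta_J\le D$. For $j<J$, define

$$I_j=(\theta_j,\theta_{j+1}),\qquad Y_j=\Big(\frac\omega{1800p_j}\Big)^\kappa,\qquad \rho_j=\Big(\frac{40p_j}\omega\Big)^{1/(1+\alpha)}.$$

Take a $C^1$ function $\chi_j$ with values in $[0,1]$ that vanishes outside $I_j$, equals one on the closed middle third of $I_j$, and has $|\chi_j'|\le3/(40p_j)$.

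For each $j$ with $Y_j>1$, take a maximal $2\rho_j$-separated subset of $\{\|y\|_2\le0.3\}$ containing $0$. By volume, it has at least $(0.15/\rho_j)^\nu\ge Y_j$ points. Each nonzero point $\bar y$ defines a member through

$$g(y,v)=10p_j\,\chi_j(v)\,\varphi(y),\qquad \varphi(y)=\big(1-\|y-\bar y\|_2^2/\rho_j^2\big)_+^2.$$

Here $g(0,v)=0$, so the steady states are unchanged. The function $g$ and its gradient vanish outside the *cell* $\{\|y-\bar y\|_2<\rho_j\}\times I_j$. Different members have disjoint cells.

The gradient of $\varphi$ is bounded by $2/\rho_j$ and is $8/\rho_j^2$-Lipschitz. Its first-order remainder at distance $t\rho_j$ is therefore at most $4\min\{t,t^2\}\le4t^{1+\alpha}$. This gives (4) with $L=\omega$.

Since $\rho_j<1$, we also have $\|\nabla_yg\|_2\le\omega\rho_j^\alpha/2\le1/2$ and $|g_v|\le3/4$. Thus $\|f_x+2I\|\le1$, and (3) holds with the stated constants.

*A safe reference moves slowly.* Consider a run with $w=0$ that satisfies (2). Along it, $y=0$ and $g=0$. Let $v_k$ be the reference on $[k,k+1)$, and let $z_k,a_k,q_k$ be the values at time $k$. We claim that

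$$|v_{k+1}-v_k|\le18p(v_k),\qquad a_{k+1}\le1.2\,p(v_k).\tag{22}$$

Put $P=p(z_k)$ and $\Delta=|v_k-z_k|$. Assume inductively that $a_k\le2P$, which holds for $k=0$. For $t\in[0,1]$,

$$a(k+t)\le2P+10^{-3}\Delta,\qquad q(k+t)=e^{-2t}\big(q_k+t(v_k-z_k)\big).$$

The constraint at $t=0$ and $t=1/2$ gives $\Delta\le2(e+1)(2P+10^{-3}\Delta)$, so $\Delta\le15P$. Hence the values of $p$ between $z_k$ and $v_k$, including $p(z_{k+1})$, differ by factors of at most $1.02$. It follows that

$$a_{k+1}=e^{-2}a_k+(1-e^{-2})p(v_k)\le1.2\,p(v_k)\le2p(z_{k+1}).$$

This closes the induction. Finally, $|v_{k+1}-v_k|\le15p(z_{k+1})+15e^{-2}P\le18p(v_k)$, which proves (22).

Let $k^*$ be the first time at which the governor issues $D$ on $f^0$ with $w=0$. We may assume that it is finite. The map $v\mapsto v+18p(v)$ is increasing, and $18p\le20p_j$ on $I_j$. By (22), the reference therefore lands in the middle third of every $I_j$ by time $k^*$. In particular, $k^*\ge J$.

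*Every cell must be evaluated.* Suppose that some cell, with indices $j$ and $\bar y$, receives no evaluation up to time $k^*$. With $w=0$, the run on the corresponding member is then identical up to $k^*$. Choose $k\le k^*$ with $v_k$ in the middle third of $I_j$.

Apply $w=2\bar y/(1-e^{-1})$ on $[k,k+\frac12)$ and $w=2\bar y$ on $[k+\frac12,k+1)$. Both values are admissible, and $y=\bar y$ throughout the second half of the interval. The reference is fixed on this interval and $g\ge0$. So $q(k+1)$ exceeds its undisturbed value by at least $5(1-e^{-1})p_j>3p_j$.

The undisturbed value is at least $-a_{k+1}$, and $a_{k+1}\le1.25p_j$ by (22). Hence $q(k+1)>a_{k+1}$, contradicting (2). Every cell is therefore evaluated, which gives $k^*\ge\sum_{j<J}(Y_j-1)$.

*Conclusion of (i).* Combining the two bounds on $k^*$ with weights $2/3$ and $1/3$ gives

$$k^*\ge\tfrac13\sum_{j<J}(1+Y_j).$$

Attach $[\theta_J,D]$ to $I_{J-1}$. Each resulting interval has length at most $124p_j$, and $p\ge0.876p_j$ on it. Its contribution to $\mathcal I(1/2100)$ is thus at most $142(1+Y_j)$. This proves (i).

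*Proof of (ii).* Safety follows from Proposition 6. In (19), we have $T_0=0$, $\Lambda=13$ and $\Theta(a)\le4(1+(5000\omega/a)^\kappa)$. The integral term is at most $676\,\mathcal I(10^4)$. Since $p\le2\delta$ on an interval of length $\delta=\min p$, we also have $\Theta(\delta)\le8\,\mathcal I(10^4)$. ∎

The two times in Proposition 9 differ by a factor bounded in terms of $\kappa$ alone.

The proof also shows that connectedness cannot be dropped from Corollary 3. On a member with $g\ne0$, both $0$ and $D$ have positive clearance. Yet no safe governor with $t_k=k$ moves from one to the other when $w=0$, even if it knows $f$.

## VI. Examples

The values below are analytical bounds. No simulations are reported.

### A. Second-order nonlinear system

The first example of [2] is

$$\dot x_1=-0.5\sin x_1+x_2+0.5v+w,\qquad \dot x_2=-\sin x_1-1.5x_2+v,$$

with $|x_1|\le\pi/4$, $|x_2|\le0.2$ and $|w|\le0.01$. Use the Euclidean norm and $V=\{|v|\le\sin(\pi/4)\}$. The steady state $(\arcsin v,0)$ is not affine in $v$, so the convergence theorem of [2] does not apply. Formula (6) would require a margin above $0.117$.

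The Jacobian is affine in $k=\cos x_1\in[1/\sqrt2,1]$. Checking the two endpoints shows that we may take $c=1/3$. Assumption (A5) holds with $\nu=\alpha=1$ and $L=0.4$. Hence $R=0.03$ and $\omega=0.00108$.

The linearized transfer function from $w$ to $x_1$ is

$$\frac{s+1.5}{s^2+(1.5+0.5k)s+1.75k}.$$

For its impulse response $\phi$, the Cauchy–Schwarz inequality gives

$$\Big(\int_0^\infty|\phi|\,dt\Big)^2\le\int_0^\infty e^t\phi^2\,dt=\frac{3k+1}{(3k-1)(k+1)}\le1.277^2.$$

Let $|\arcsin v|\le\pi/4-0.015$. Then (12) gives $\underline d_i\ge0.015-0.01277-\omega>\omega$ for the $x_1$ constraints, and $\underline d_i\ge0.2-R-\omega$ for the $x_2$ constraints.

From a safe initial pair, the RG therefore moves between any two such references in finite time, with one linearization per update. The guaranteed margin is $0.015$.

Little more is possible. The constant disturbances $w=\pm0.01$ shift the equilibrium to $\sin x_1=v\pm6/700$. Applying Proposition 1(ii) to the shifted vector field shows that $d(v)<0$ whenever $|\arcsin v|>\pi/4-0.012$.

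### B. First-order system

The loss in (6) can be a property of the earlier governor itself, as well as of its analysis. Let $\dot x=-x+v+w$, with $X=\{x\le1\}$, $V=\mathbb R$ and $|w|\le w_{\max}$. Then $d(v)=1-w_{\max}-v$ and $\omega=0$. Take

$$1-2w_{\max}<v(0)<1-w_{\max},\qquad x(0)=v(0)+w_{\max},\qquad w\equiv w_{\max}.$$

At prediction time zero, the governor of [2] permits a change of reference only if $x+w_{\max}\le1$. This condition never holds here, so its reference never moves. By Proposition 7, ($\mathcal P2$) reaches every $r<1-w_{\max}$ using level 0 alone.

## VII. Conclusion

For contracting systems satisfying (A1)–(A5) and started safely, a QP-based RG reaches every constant command in the initial connected component of positive clearance. Commands of negative clearance cannot be held safely. With one model evaluation per sample and other arithmetic uncounted, the settling-time bound has the optimal worst-case order in the sense of Proposition 9.

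Finite-time convergence at zero clearance and the optimal arithmetic cost of the certificates are not settled here. Neither is the optimal exponent when $\nu>n-3$.
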